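# Approximate Top-$k$ Effective Conductances over All Node Pairs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a randomized algorithm that lists the $k$ node pairs of largest effective conductance, up to a factor $1+\epsilon$, in time $\widetilde O(m+n\epsilon^{-7}+k\epsilon^{-2})$. It applies to every connected undirected graph with $n$ nodes, $m$ edges and polynomially bounded weights, and the pairs need not be edges. The earlier bounds known to us are nearly quadratic in $n$ for small $\epsilon$, even when $k=1$. The algorithm rests on a structural result: effective resistance on such graphs has $(1+\epsilon)$-approximate hub labels of size polynomial in $\log n$ and $1/\epsilon$. The labels also answer approximate nearest neighbor queries in time polynomial in $\log n$ and $1/\epsilon$.**

## I. Introduction

View a graph as an electrical network whose edge weights are conductances. The effective resistance $R_{uv}$ is the energy of the unit electrical flow from $u$ to $v$, and its reciprocal $G_{uv}$ is the effective conductance. Resistance is a metric, proportional to the commute time of the random walk. It is used to compare nodes in clustering and recommendation [2].

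Such applications mostly need to know which pairs are closest. Bora, Borkar, Garg and Sundaresan [1] drew attention to this ordinal problem. They used a random walk to recover the $k$ edges of largest conductance experimentally, and suggested that ranking should be much cheaper than estimating the values. They also noted that their method extends to arbitrary pairs if counters are kept for each pair.

For edges, approximate ranking takes nearly linear time, because all $m$ values can be estimated that quickly [3]. For arbitrary pairs there are $\binom n2$ values, so a fast algorithm must find the best pairs without examining most of the others. The best pairs need not be adjacent. In $K_{2,n-2}$, for example, the two nodes of high degree are much closer to each other than to their neighbors.

The standard approach uses the embedding of Spielman and Srivastava [3], in which resistances are approximately squared Euclidean distances, followed by a Euclidean proximity search. This finds a $(1+\epsilon)$-approximate closest pair in time $\widetilde O(m/\epsilon^2)+n^{2-f(\epsilon)}$, where $f(\epsilon)\to0$ as $\epsilon\to0$ [4], [5]. For the closest pair between two general point sets, such a bound is unavoidable under the Strong Exponential Time Hypothesis (SETH) [6]. This hardness holds even for Hamming distance, which, like resistance, is both a metric and a squared Euclidean distance.

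We show that resistance escapes this barrier. For any connected undirected graph with polynomially bounded weights, we compute short lists of keys and numbers for the nodes, in time $\widetilde O(m+n\epsilon^{-7})$. With high probability, every resistance is within a factor $1+\epsilon$ of the smallest sum of two numbers that its endpoints store under a common key. Approximate top-$k$ pairs, nearest neighbors and minimum spanning trees then reduce to sorting and merging these lists.

The proof uses two properties of a random walk that is stopped at a random time. Averaging a node's vector over the endpoint of the walk produces an error of known sign. Also, the averaged vectors form a martingale along the walk, so a walk can meet only a few that are well separated.

### A. Basic definitions and notations

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes, $m$ edges, no parallel edges, and weights in $[1,W]$, where $W\le n^{O(1)}$. The notation $\widetilde O(\cdot)$ hides powers of $\log n$. The letter $C$ denotes a sufficiently large constant. "With high probability" means with failure probability at most $n^{-c}$, for any constant $c$ fixed in advance.

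For a graph with Laplacian $L$ and pseudoinverse $L^+$, we have $R_{uv}=L^+_{uu}+L^+_{vv}-2L^+_{uv}$.

A *hub labeling* assigns to each node $u$ two real-valued functions $\mathrm{out}_u$ and $\mathrm{in}_u$, each defined on a finite set of *keys*. The size of a label is its number of keys. The labeling defines

$$\widehat R_{uv}=\min_\kappa\ \big(\mathrm{out}_u(\kappa)+\mathrm{in}_v(\kappa)\big),$$

where $\kappa$ ranges over the keys at which both terms are defined. These are the two-hop labels of [7], except that our keys need not be nodes.

A list of distinct pairs from a given family is *$\epsilon$-ranked* if each listed pair has conductance at least $1/(1+\epsilon)$ times that of every pair in the family that is listed later or omitted. If the $k$th and $(k+1)$st largest conductances differ by a factor greater than $1+\epsilon$, an $\epsilon$-ranked list of length $k$ is exactly the top-$k$ set.

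### B. Related work

Estimation of the resistances of specified pairs has been improved since [3], both for general graphs [8], [9] and for expanders [10], [11]. There are also recent oracles that support edge insertions [12]. These methods must be told which pairs to evaluate. Sarkar and Moore [13] search for close pairs under a truncated commute time, without a nearly linear worst-case bound. Partitions into pieces of small resistance diameter are studied in [14], [15].

To our knowledge, the best earlier bounds for our problem come from combining [3] with general Euclidean methods. For fixed $\epsilon$, data-dependent hashing [4] gives nearest neighbor queries in time about $n^{1/(1+2\epsilon)}$. The polynomial method [5] gives closest pairs in time $n^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))}$.

We borrow several tools. Recursive use of approximate Schur complements is from [8]. Sampling landmarks at geometrically varying rates is familiar from distance oracles [16]. We locate large matrix entries by the hashing and bit tests of [17], and a related sketch was combined with Laplacian solvers in [11]. The new ingredients are Lemmas 6 and 7 and their use with identity (1) below.

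## II. The labeling algorithm and its performance

First consider a connected graph $H$ with $N$ nodes and Laplacian $L$. For $\lambda>0$, let $g=(L+\lambda I)^{-1}$. Each row of $\lambda g$ is a probability distribution, namely that of the endpoint of a randomly stopped walk. Our starting point is the identity

$$R_{uv}+2g(u,v)=L^+_{uu}+L^+_{vv}+\frac{2}{\lambda N}-2\sum_b\lambda g(v,b)L^+_{ub},\tag{1}$$

proved in Lemma 5. If $L^+$ is the Gram matrix of vectors $x_u$, the last sum equals $\langle x_u,y_v\rangle$, where $y_v=\sum_b\lambda g(v,b)x_b$. Once $y_v$ is rounded to a representative, the right side is a term depending on $u$ plus a term depending on $v$. The left side is always at least $R_{uv}$, and is close to it when $g(u,v)$ is small.

**Algorithm: LabelCluster**

---

1) Input $H$, an upper bound $D$ on all its resistances, and $\eta\in(0,1/10]$.

2) Compute vectors $x_u$, with $\sum_u x_u=0$, whose squared distances are within a factor $1\pm\eta/2$ of the resistances of $H$.

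3) Set $\ell=\lceil\log_2(2N/\eta)\rceil$, $\theta=\eta/\ell$ and $\tau=\theta D/4$. For $0\le j\le\ell$, write
$$\lambda_j=\frac{2^j}{2ND},\qquad g_j=(L+\lambda_jI)^{-1}.$$

4) For $j=1$ to $\ell$:

   a) Compute $y_v=\sum_b\lambda_jg_j(v,b)x_b$ for every $v$.

   b) Form a set $S$ of *landmarks* by including each node independently with probability $p_j=\min\{1,\ C\lambda_jD\ln n/\theta\}$.

   c) For every $u$, find a set $P(u)\subseteq S$ containing every landmark $a$ with $g_{j-1}(u,a)\ge\tau$ and none with $g_{j-1}(u,a)<\tau/2$. Find $Q(u)$ in the same way, using $g_j$.

   d) For each $a\in S$, start with $Z_a=\emptyset$ and scan the nodes $v$ with $a\in Q(v)$. If some $z\in Z_a$ has $\|y_v-y_z\|\le\eta\sqrt D$, set $z_a(v)=z$. Otherwise add $v$ to $Z_a$ and set $z_a(v)=v$.

   e) For every $u$, $a\in P(u)$ and $z\in Z_a$, set
   $$\mathrm{out}_u(j,a,z)=\|x_u\|^2-2\langle x_u,y_z\rangle.$$

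   f) For every $v$ and $a\in Q(v)$, set
   $$\mathrm{in}_v(j,a,z_a(v))=\|x_v\|^2+\frac2{\lambda_jN}+8\eta D.$$

---

The roles of these quantities are as follows.

1) Larger $j$ corresponds to a shorter walk. The matrices $g_j$ are never formed, and are applied by solving linear systems.

2) Every pair has a level $j$ at which $g_j(u,v)$ is small but $P(u)$ and $Q(v)$ still share a landmark (Lemma 7).

3) Many nodes may use the same landmark $a$, but their averaged vectors need only a small set $Z_a$ of representatives (Lemma 6). The bound does not depend on the dimension of the vectors.

4) The term $8\eta D$ ensures that rounding never leads to an underestimate.

The error of **LabelCluster** is $O(\eta D)$. To obtain a relative error, we apply it to clusters at every distance scale.

**Algorithm: LabelGraph**

---

1) Input $G$ and $\epsilon\in(0,1)$. If $\epsilon<1/n$, compute all resistances, output $\mathrm{out}_u(v)=R_{uv}$ and $\mathrm{in}_v(v)=0$ for all $u,v$, and stop.

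2) Compute $w_u\in\mathbb R^q$, with $q=O(\log n)$, such that $R_{uv}/2\le\|w_u-w_v\|^2\le2R_{uv}$.

3) For every power of two $r\in[1/(nW),2n]$, take $\lceil C\ln n\rceil$ independent, uniformly shifted cubic grids of side $2\sqrt{2qr}$. The nodes whose vectors lie in one cell form a *cluster of scale $r$*. Discard clusters of size one.

4) For every cluster $T$, compute a graph $H_T$ on $T$ with $\widetilde O(|T|/\epsilon^2)$ edges, in which the resistance of each pair $u,v$ lies in $[R_{uv},(1+\epsilon/3)R_{uv}]$.

5) Run **LabelCluster** on each $H_T$, with $D=32q^2r$ for its scale $r$ and $\eta=\epsilon/(4000q^2)$. Tag the keys with the name of the cluster, and output the union of the labels.

---

**Theorem 1 (Performance of LabelGraph):** Let $G$ be connected and undirected, with weights in $[1,n^{O(1)}]$, and let $0<\epsilon<1$. With probability at least $1-1/n$, **LabelGraph** runs in time $\widetilde O(m+n\epsilon^{-7})$, every out-label has size $\widetilde O(\epsilon^{-5})$, every in-label has size $\widetilde O(\epsilon^{-2})$, and

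$$R_{uv}\le\widehat R_{uv}\le(1+\epsilon)R_{uv}\qquad\text{for all }u\ne v.\qquad\square$$

All proofs are in the Appendix.

The theorem needs no assumption on degrees, expansion or mixing time. Its guarantee holds for all pairs at once, so later queries may be chosen adaptively.

It also has limitations. Unlike the method of [1], the algorithm is centralized and reads the whole graph. The powers of $\log n$ and $1/\epsilon$ are large, and we make no claim about practical speed.

## III. Top-$k$ conductance set estimation

### A. Ranking and searching with the labels

**Theorem 2:** Given labels with the properties in Theorem 1, the following can be done deterministically.

(a) For any $A,B\subseteq V$, an $\epsilon$-ranked list of $k$ pairs from the family $\{\{u,v\}:u\in A,\ v\in B,\ u\ne v\}$ can be found in time $\widetilde O(n\epsilon^{-5}+k\epsilon^{-2})$. Restricting the family to nonadjacent pairs adds $\widetilde O(m\epsilon^{-2})$.

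(b) A set $B\subseteq V$ can be maintained in time $\widetilde O(\epsilon^{-2})$ per insertion or deletion. Given any $u$ and $k$, an $\epsilon$-ranked list of $k$ pairs from $\{\{u,v\}:v\in B\setminus\{u\}\}$ is then found in time $\widetilde O(\epsilon^{-5}+k\epsilon^{-2})$.

(c) A spanning tree of the metric space $(V,R)$ with length at most $1+\epsilon$ times the minimum can be found in time $\widetilde O(n\epsilon^{-5})$.

In (a) and (b), $k$ is at most the size of the family. $\square$

Part (a) with $A=B=V$ gives the bound in the abstract. For fixed $\epsilon$, part (b) gives approximate $k$ nearest neighbors for every node in total time $\widetilde O(m+nk)$, including preprocessing.

### B. Dependence on the accuracy

For the problem in part (a), a polynomial dependence on $1/\epsilon$ is necessary under SETH.

**Proposition 3:** Assume SETH for randomized algorithms, and fix $0<\delta<1$. No algorithm running in time $\widetilde O(m\epsilon^{-(1-\delta)})$ can, given $G$, $\epsilon$ and disjoint sets $A,B$, find with probability at least $2/3$ a pair in $A\times B$ whose conductance is within a factor $1+\epsilon$ of the largest in $A\times B$. $\square$

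## IV. Conclusion

On undirected graphs with polynomially bounded weights, the largest of the $\binom n2$ effective conductances can be ranked to any fixed relative accuracy in time nearly linear in the sizes of the input and output. For node pairs in sparse graphs, this confirms the expectation in [1] that ranking can be much faster than estimating every value.

The optimal power of $1/\epsilon$ remains open. It would also be useful to construct the labels by local random walks, or to maintain them as edges change.

## Appendix: Proofs of the performance guarantees

We first state the published algorithms that we use.

**Lemma 4:** Let $H$ be a connected graph with $N\le n$ nodes, $M$ edges and Laplacian $L$, and let $n^{-O(1)}\le\eta\le1/2$. Each of the following can be done with high probability. In (i) and (ii), the weights and $\lambda$ lie between $n^{-O(1)}$ and $n^{O(1)}$.

(i) [18] Solve a system in $L+\lambda I$ to relative error $n^{-C}$, in time $\widetilde O(M)$.

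(ii) [3] Compute vectors of dimension $O(\eta^{-2}\log n)$ whose squared distances are within a factor $1\pm\eta$ of the resistances, in time $\widetilde O(M/\eta^2)$.

(iii) [8] Given a node set $T$, compute a graph on $T$ with $\widetilde O(|T|/\eta^2)$ edges, in time $\widetilde O(M+N/\eta^2)$, whose Laplacian is spectrally within $e^{\pm\eta}$ of the Schur complement of $L$ onto $T$. In particular, it preserves resistances within $T$ up to $e^{\pm\eta}$. $\square$

We treat solutions of linear systems as exact. All parameters below are polynomially bounded, and the errors in (i) affect only the constants.

Lemmas 5–9 concern one call of **LabelCluster**, and in them $R$ denotes resistance in $H$. Let $c_{uv}$ be the edge weights of $H$ and $d_u=\sum_vc_{uv}$.

The *$\lambda$-walk* at $u$ stops with probability $\lambda/(d_u+\lambda)$ and moves to $v$ with probability $c_{uv}/(d_u+\lambda)$. Put $g=(L+\lambda I)^{-1}$. Summing the powers of the transition matrix shows that the walk from $u$ visits $b$ an expected $g(u,b)(d_b+\lambda)$ times. Thus $g$ is symmetric and entrywise nonnegative, and

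$$\mathbb P_u(\text{stop at }b)=\lambda g(u,b),\qquad \mathbb P_u(\text{visit }b)=\frac{g(u,b)}{g(b,b)}.\tag{2}$$

In particular, every row of $g$ sums to $1/\lambda$.

**Lemma 5:** Identity (1) holds. The vectors of step 2 satisfy

$$|\langle x_u,x_v\rangle-L^+_{uv}|\le\eta D,\qquad\|x_u\|^2\le2D.\tag{3}$$

Moreover, entrywise,

$$D\le g_0\le3D,\qquad g_\ell\le\eta D,\qquad g_{j-1}-g_j=\lambda_{j-1}\,g_{j-1}g_j\ge0,\tag{4}$$

where $g_{j-1}g_j$ is the matrix product. $\square$

*Proof:* Let $J$ be the all-ones matrix and $\Pi=I-J/N$. Since $L^+L=\Pi$ and $Jg=J/\lambda$,

$$L^+=L^+(L+\lambda I)g=g-\frac{J}{\lambda N}+\lambda L^+g.$$

Substituting this for $L^+_{uv}$ in $R_{uv}=L^+_{uu}+L^+_{vv}-2L^+_{uv}$ gives (1).

The rows of $L^+$ sum to zero, so $L^+=-\frac12\Pi R\Pi$. Hence

$$L^+_{uu}=\frac1N\sum_vR_{uv}-\frac1{2N^2}\sum_{v,b}R_{vb}\le D.$$

The $x_u$ sum to zero, so their Gram matrix is $-\frac12\Pi\Delta\Pi$, where $\Delta_{uv}=\|x_u-x_v\|^2$. The entries of $\Delta-R$ have absolute value at most $\eta D/2$, and each row of $\Pi$ has absolute sum at most $2$. This proves (3).

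By the spectral theorem, $0\preceq g-J/(\lambda N)\preceq L^+$. Every entry of the middle matrix therefore has absolute value at most $D$. Since $1/(\lambda_0N)=2D$, the bounds on $g_0$ follow. The row sums give $g_\ell\le1/\lambda_\ell\le\eta D$. The last assertion is the resolvent identity, with $\lambda_j-\lambda_{j-1}=\lambda_{j-1}$. ∎

The next lemma bounds the number of representatives at a landmark.

**Lemma 6:** Let $x_b$ be any vectors with $\|x_b\|^2\le2D$, and let $y_v=\sum_b\lambda g(v,b)x_b$. Suppose that $\|y_z-y_{z'}\|\ge\eta\sqrt D$ for all distinct $z,z'$ in a node set $Z$. Then, for every node $a$,

$$\sum_{z\in Z}\frac{g(a,z)}{g(z,z)}\le1+\frac2{\eta^2}.\qquad\square$$

*Proof:* Run the $\lambda$-walk $(X_t)$ from $a$, and let $\xi$ be the node where it stops. Let $Y_t$ be the conditional expectation of $x_\xi$ given the first $t$ transitions, counting a stop as a transition. This is a bounded martingale with $Y_\infty=x_\xi$. By (2) and the Markov property, $Y_t=y_{X_t}$ whenever the walk has not yet stopped.

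Let $\sigma_i$ be the time at which the walk first has visited $i$ distinct nodes of $Z$, with $\sigma_i=\infty$ if this never happens. By optional stopping, the increments $Y_{\sigma_{i+1}}-Y_{\sigma_i}$ are orthogonal in $L^2$, and

$$\mathbb E\sum_{i=1}^{|Z|-1}\|Y_{\sigma_{i+1}}-Y_{\sigma_i}\|^2\le\mathbb E\|Y_\infty\|^2\le2D.$$

If the walk visits $\nu$ distinct nodes of $Z$, the sum is at least $(\nu-1)\eta^2D$. Hence $\mathbb E\nu\le1+2/\eta^2$. By (2), $\mathbb E\nu$ is the sum in the statement. ∎

We next find a suitable level for each pair.

**Lemma 7:** For every $u,v$ there is $j\in\{1,\dots,\ell\}$ such that $g_j(u,v)\le2\eta D$ and at least $\theta/(9\lambda_jD)$ nodes $a$ satisfy

$$g_{j-1}(u,a)\ge\tau\quad\text{and}\quad g_j(v,a)\ge\tau.\qquad\square$$

*Proof:* By (4), the $\ell$ differences $g_{j-1}(u,v)-g_j(u,v)$ sum to at least $(1-\eta)D>\ell\theta D$. Let $j$ be the largest index whose difference is at least $\theta D$. Summing the later differences gives

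$$g_j(u,v)\le g_\ell(u,v)+\ell\theta D\le2\eta D.$$

By (4) again,

$$\sum_a\lambda_{j-1}\,g_{j-1}(u,a)\,g_j(a,v)\ge\theta D=4\tau.$$

The row sums of $g_j$ show that the terms with $g_{j-1}(u,a)<\tau$ contribute at most $\tau/2$. The row sums of $g_{j-1}$ show that the terms with $g_j(a,v)<\tau$ contribute at most $\tau$. The remaining terms therefore contribute at least $2\tau=\theta D/2$. Each is at most $9\lambda_{j-1}D^2$, so there are at least $\theta/(18\lambda_{j-1}D)=\theta/(9\lambda_jD)$ of them. ∎

Step 4(c) must be carried out without solving a separate system for every landmark.

**Lemma 8:** Suppose that $\sum_{a\in S}g(u,a)\le\beta\tau$ for every $u$, where $\beta\ge1$ is known. With high probability, in time $\widetilde O(\beta M)$, one can find for every $u$ a subset of $S$ that contains all $a\in S$ with $g(u,a)\ge\tau$ and none with $g(u,a)<\tau/2$. $\square$

*Proof:* Name the nodes by distinct strings of $\lceil\log_2N\rceil$ bits. Perform $\lceil C\ln n\rceil$ independent rounds. In each round, assign the nodes of $S$ independently and uniformly to $\lceil16\beta\rceil$ buckets.

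For each bucket and bit position, split the bucket according to that bit, and apply $g$ to the indicator vectors of the two parts. This takes $\widetilde O(\beta)$ solves in total. It gives the mass of every part under $g(u,\cdot)$, simultaneously for all $u$.

For each $u$ and each bucket, form a candidate name by choosing the heavier part at every bit position. Retain the candidate if it names a node of $S$ whose bucket has mass at least $3\tau/4$ in every round.

Fix $u$ and $a\in S$. In one round, the other nodes in the bucket of $a$ have expected mass at most $\tau/16$. Their mass is thus below $\tau/4$ with probability at least $3/4$. With high probability, every pair $(u,a)$ has such a round.

If $g(u,a)\ge\tau$, that round produces the name of $a$, and $a$ passes every test. If $g(u,a)<\tau/2$, then $a$ fails the test in that round. Forming and testing the candidates takes time $\widetilde O(\beta N)$. ∎

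**Lemma 9:** Suppose that $H$ has $N\le n$ nodes and $M$ edges, and that its weights, $D$ and $\eta$ lie between $n^{-O(1)}$ and $n^{O(1)}$. With high probability, **LabelCluster** takes time $\widetilde O(M\eta^{-2}+N\eta^{-7})$, produces out-labels of size $\widetilde O(\eta^{-5})$ and in-labels of size $\widetilde O(\eta^{-2})$, and satisfies

$$R_{uv}\le\widehat R_{uv}\le R_{uv}+19\eta D\qquad\text{for all }u,v.\qquad\square$$

*Proof:* We treat size, time and accuracy in turn.

*Size.* Fix $j$ and $u$. The sum $\sum_{a\in S}g_{j-1}(u,a)$ consists of independent contributions in $[0,3D]$. Its mean is $p_j/\lambda_{j-1}\le2CD\ln n/\theta$. By the Chernoff bound, with high probability it is at most

$$4CD\ln n/\theta=\beta\tau,\qquad\text{where }\beta=16C\ln n/\theta^2,$$

for all $j$ and $u$. The same bound holds for $g_j\le g_{j-1}$. Lemma 8 therefore implements step 4(c), and

$$|P(u)|,\ |Q(u)|\le2\beta=\widetilde O(\eta^{-2}).$$

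Every $z\in Z_a$ has $g_j(a,z)\ge\tau/2=\theta D/8$ and $g_j(z,z)\le3D$. By construction, the vectors $y_z$ for $z\in Z_a$ are $\eta\sqrt D$-separated. Lemma 6 gives

$$|Z_a|\le\frac{24}\theta\Big(1+\frac2{\eta^2}\Big)=\widetilde O(\eta^{-3}).$$

Summing over the $\ell=O(\log n)$ levels gives the label sizes.

*Time.* Step 2 uses Lemma 4(ii) followed by a translation, and the vectors have dimension $\widetilde O(\eta^{-2})$. Step 4(a) uses one solve per coordinate. These steps and step 4(c) take time $\widetilde O(M\eta^{-2})$. Steps 4(d)–(f) perform $\widetilde O(\eta^{-5})$ vector operations per node, for a total time of $\widetilde O(N\eta^{-7})$.

*Accuracy.* Let $\kappa=(j,a,z)$ be any key common to $\mathrm{out}_u$ and $\mathrm{in}_v$, and consider (1) with $\lambda=\lambda_j$. Replace each entry of $L^+$ on its right side by the corresponding inner product. By (3), and because $\lambda_jg_j(v,\cdot)$ is a probability distribution, the value changes by at most $4\eta D$. Next replace $y_v$ by $y_z$. Since $z=z_a(v)$, the further change is at most $2\|x_u\|\eta\sqrt D\le3\eta D$. After adding $8\eta D$, we obtain

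$$\eta D\ \le\ \mathrm{out}_u(\kappa)+\mathrm{in}_v(\kappa)-R_{uv}-2g_j(u,v)\ \le\ 15\eta D.\tag{5}$$

As $g_j\ge0$, every common key gives a sum of at least $R_{uv}$.

For the upper bound, take $j$ from Lemma 7. The nodes supplied by that lemma form a nonempty set that does not depend on $S$. If $p_j=1$, this set meets $S$. Otherwise it misses $S$ with probability at most

$$\exp\big(-p_j\theta/(9\lambda_jD)\big)=n^{-C/9}.$$

So, with high probability, every pair has a landmark $a\in P(u)\cap Q(v)$ at its level $j$. The key $(j,a,z_a(v))$ is then common to the two labels. Since $g_j(u,v)\le2\eta D$, inequality (5) bounds its sum by $R_{uv}+19\eta D$. ∎

We now return to the original graph $G$.

*Proof of Theorem 1:* If $\epsilon<1/n$, step 1 takes time $O(n^3)$ and meets all the bounds. Assume $\epsilon\ge1/n$. Step 2 takes time $\widetilde O(m)$ by Lemma 4(ii).

*Clusters.* There are $O(\log n)$ scales, so each node lies in $O(\log^2n)$ clusters. A cell at scale $r$ has squared diameter $8q^2r$. Resistances within its cluster are therefore at most $16q^2r$, and $D=32q^2r$ is a valid bound for $H_T$.

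Every resistance between distinct nodes lies in $[1/(nW),n]$. Thus each pair has a scale $r$ with $r/2<R_{uv}\le r$. One grid at this scale separates the pair with probability at most

$$\frac{\|w_u-w_v\|_1}{2\sqrt{2qr}}\le\frac{\sqrt q\,\sqrt{2r}}{2\sqrt{2qr}}=\frac12.$$

With high probability, every pair lies in a common cluster at its own scale.

*The graphs $H_T$.* Place the clusters at the leaves of a balanced binary tree of depth $h=O(\log n)$. Associate with each tree vertex the union of the clusters below it. Compute a graph on this union from the parent's graph by Lemma 4(iii), with accuracy $\epsilon/(10(h+1))$. At the root, start from $G$.

The unions at any one depth have total size $O(n\log^2n)$, so the total time is $\widetilde O(m+n/\epsilon^2)$. Resistances at the leaves are correct up to $e^{\pm\epsilon/10}$.

To apply Lemma 9 we need polynomially bounded weights. No edge weight exceeds the effective conductance between its ends, which gives the upper bound. The Laplacian of a single edge of weight $c$ is dominated by the whole Laplacian multiplied by $c$ times the resistance between its ends. Deleting all edges of weight below $n^{-C}$ therefore changes resistances by a factor of at most $e^{\epsilon/100}$. Finally, multiply all weights by $e^{-\epsilon/10}$. The resistances now lie between $R_{uv}$ and $e^{0.21\epsilon}R_{uv}\le(1+\epsilon/3)R_{uv}$, as step 4 requires.

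*The labels.* By Lemma 9, no key of any cluster underestimates $R_{uv}$. A cluster containing $u$ and $v$ at their own scale gives

$$\widehat R_{uv}\le(1+\epsilon/3)R_{uv}+19\eta D\le(1+\epsilon/3)R_{uv}+\epsilon r/6\le(1+\epsilon)R_{uv}.$$

We have $1/\eta=\widetilde O(1/\epsilon)$, and each node lies in $O(\log^2n)$ clusters. Summing the bounds of Lemma 9 gives the stated sizes and time. A union bound over the polynomially many failure events completes the proof. ∎

*Proof of Theorem 2:* Let $s=\widetilde O(\epsilon^{-2})$ bound the size of an in-label.

(a) For each key, sort the out-values of the nodes of $A$ and the in-values of the nodes of $B$. Use one heap to enumerate, in nondecreasing order, all sums of an out-value and an in-value with the same key. Initially the heap holds position $(1,1)$ for every key whose two lists are nonempty. When position $(i,i')$ is removed, insert $(i,i'+1)$, and also $(i+1,1)$ if $i'=1$, whenever these positions exist.

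Report each unordered pair of distinct nodes on its first appearance. By Theorem 1, its sum at that point lies in $[R_{uv},(1+\epsilon)R_{uv}]$. The list is therefore $\epsilon$-ranked.

An ordered pair appears at most $s$ times. Including pairs of the form $(u,u)$, at most $(2k+n)s$ removals occur before $k$ pairs are reported. Skipping edges adds at most $2ms$ removals. The initial sorting takes time $\widetilde O(n\epsilon^{-5})$.

(b) For each key, keep the in-values of the nodes of $B$ in a balanced search tree. An update changes at most $s$ trees. For a query, run the enumeration in (a) with $A=\{u\}$, using only the keys of $\mathrm{out}_u$. It makes at most $(k+1)s$ removals.

(c) For each key that occurs in both kinds of label, let $u^*$ minimize its out-value and $v^*$ its in-value. Create an edge $(u,v^*)$ for each $u$ that has the key in its out-label, and an edge $(u^*,v)$ for each $v$ that has it in its in-label. Give each edge the corresponding sum as its length, and discard loops. This produces $\widetilde O(n\epsilon^{-5})$ edges, each at least as long as the resistance between its ends.

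For any $u\ne v$, the key attaining $\widehat R_{uv}$ gives a walk $u,v^*,u^*,v$ whose edges all have length at most $(1+\epsilon)R_{uv}$. Thus any nodes joined by a chain of pairs of resistance at most $t$ are joined by created edges of length at most $(1+\epsilon)t$. By Kruskal's algorithm, a minimum spanning tree of the created graph has the required length. ∎

*Proof of Proposition 3:* We use the following consequence of [6]. Under SETH, for every $\delta'>0$, finding the closest pair in Hamming distance between two sets of $N$ points in total in $\{0,1\}^d$, with $d=O_{\delta'}(\log N)$, cannot be done in time $O(N^{2-\delta'})$.

Given such sets, create a root and $2d$ coordinate nodes $(i,b)$, where $1\le i\le d$ and $b\in\{0,1\}$. Join each coordinate node to the root with weight $W=2Nd$. For each point $u$, create a node joined with unit weight to the $d$ nodes $(i,u_i)$. Let $A$ and $B$ be the nodes of the two point sets. The graph has $O(Nd)$ edges.

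Eliminate the point nodes, which are pairwise nonadjacent, and ground the root. The resulting matrix on the coordinate nodes is $WI+K$, where $0\preceq K\preceq NI$. For points $u,v$ at Hamming distance $t$, block elimination gives

$$R_{uv}=\frac2d+f^{\top}(WI+K)^{-1}f.$$

Here $f$ is $1/d$ times the difference of the indicator vectors of their neighborhoods, so $\|f\|^2=2t/d^2$. Since $tN/W\le1/2$,

$$\frac{2t-1}{d^2W}\le R_{uv}-\frac2d\le\frac{2t}{d^2W}.$$

A larger Hamming distance thus gives a resistance larger by at least $1/(d^2W)$, while all these resistances are at most $3/d$. With $\epsilon=1/(4dW)$, a $(1+\epsilon)$-approximate pair is an exact closest pair. The supposed algorithm would find it in time $\widetilde O(N^{2-\delta})$, a contradiction for $\delta'=\delta/2$. ∎

## References

[1] A. Bora, V. S. Borkar, D. Garg, and R. Sundaresan, "Edge conductance estimation using MCMC," in *Proc. 54th Allerton Conference*, 2016.

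[2] F. Fouss, A. Pirotte, J.-M. Renders, and M. Saerens, "Random-walk computation of similarities between nodes of a graph with application to collaborative recommendation," *IEEE Trans. Knowl. Data Eng.*, vol. 19, no. 3, 2007.

[3] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[4] A. Andoni and I. Razenshteyn, "Optimal data-dependent hashing for approximate near neighbors," in *Proc. STOC*, 2015.

[5] J. Alman, T. M. Chan, and R. Williams, "Polynomial representations of threshold functions and algorithmic applications," in *Proc. FOCS*, 2016.

[6] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *Proc. STOC*, 2018.

[7] E. Cohen, E. Halperin, H. Kaplan, and U. Zwick, "Reachability and distance queries via 2-hop labels," *SIAM J. Comput.*, vol. 32, no. 5, 2003.

[8] D. Durfee, R. Kyng, J. Peebles, A. B. Rao, and S. Sachdeva, "Sampling random spanning trees faster than matrix multiplication," in *Proc. STOC*, 2017.

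[9] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, "Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions," in *Proc. FOCS*, 2018.

[10] L. Li and S. Sachdeva, "A new approach to estimating effective resistances and counting spanning trees in expander graphs," in *Proc. SODA*, 2023.

[11] R. V. Dwaraknath, I. Karmarkar, and A. Sidford, "Towards optimal effective resistance estimation," in *Proc. NeurIPS*, 2023.

[12] "Incremental all-pairs effective resistance in almost-linear time," arXiv:2612.24247, 2026.

[13] P. Sarkar and A. W. Moore, "A tractable approach to finding closest truncated-commute-time neighbors in large graphs," in *Proc. UAI*, 2007.

[14] V. L. Alev, N. Anari, L. C. Lau, and S. Oveis Gharan, "Graph clustering using effective resistance," in *Proc. ITCS*, 2018.

[15] R. Peng, S. Sachdeva, P. Zhang, and Y. Zhao, "Nested effective resistance partitions and Eulerian sparsification," arXiv:2612.03239, 2026.

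[16] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, no. 1, 2005.

[17] G. Cormode and S. Muthukrishnan, "What's hot and what's not: Tracking most frequent items dynamically," *ACM Trans. Database Syst.*, vol. 30, no. 1, 2005.

[18] D. A. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 35, no. 3, 2014.
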